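# An $n^{O(\sigma)}$ algorithm for constant-capacity lot-sizing on networks with star number $\sigma$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study lot-sizing with constant capacities, concave production costs and linear holding costs when the line of periods is replaced by an arbitrary network. The network has $n$ vertices, and its arcs are uncapacitated and have nonnegative linear costs. Its *star number* $\sigma$ is the largest number of disjoint connected subnetworks, each containing a plant and a customer, that are all adjacent to one further connected subnetwork. We present an algorithm that, given $\sigma$, finds an optimal plan in $n^{O(\sigma)}$ arithmetic operations and cost evaluations. It rests on the fact that the customers of a subplan can be recovered from a Voronoi diagram with $O(\sigma)$ sites. Under the Exponential Time Hypothesis the exponent cannot be reduced to $o(\sigma)$. On a minor-closed class of networks, the problem is polynomially solvable if $\sigma$ is bounded and NP-hard otherwise.

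**Key words:** Economic lot-sizing, capacitated facility location, graph minors, complexity.

**AMS Subject classification:** 90B, 90C.

## 1 Introduction

Consider a single commodity that is made at some vertices of a network, the *plants*, and required at some vertices, the *customers*. Every plant has a capacity and a concave production cost, which may include a set-up cost. Goods can be moved along the arcs in any quantity, at a nonnegative cost per unit. We want to meet all demands as cheaply as possible. If the network is a path whose vertices are periods, this is the capacitated economic lot-sizing problem with linear holding costs. Other networks describe backlogging, several stocking levels, or locations in space. In the last setting the problem is known as capacitated facility location, or as the production-transportation problem.

With arbitrary capacities the problem is NP-hard already on a path (Florian et al. [6]). Florian and Klein [5] discovered that equal capacities make the path tractable. Their algorithm takes $O(T^4)$ time for $T$ periods, and Van Hoesel and Wagelmans [17] reduced this to $O(T^3)$ for linear holding costs. Both algorithms decompose a plan into *subplans*, each with at most one period that produces strictly between zero and capacity. A subplan is an interval, so all subplans can be listed. The approach has been extended to batches and backlogging by Van Vyve [18], and to piecewise concave costs by Koca et al. [11] and Papadopoulos [14].

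Beyond single-level lot-sizing, a number of separate results are known. With equal capacities, facility location is polynomially solvable on a line (Mirchandani et al. [13]) and for a fixed number of customers (Aardal et al. [1]), whereas it is NP-hard on stars (Ageev et al. [2]). Tuy et al. [15] solve the production-transportation problem for a fixed number of plants, even with nonseparable concave costs. Serial supply chains with constant production capacities are treated by Van Hoesel et al. [16] and Hwang et al. [7], and Ahmed et al. [3] classify many problems on grids. The last three papers also allow concave arc costs. As far as we know, no general criterion has been given for the networks on which constant capacities lead to a polynomial algorithm.

In this paper we give such a criterion for linear arc costs. A *star of order $t$* consists of $t+1$ disjoint nonempty connected vertex sets, a *hub* and $t$ *branches*, such that every branch is adjacent to the hub and contains both a plant and a customer. Arc directions are ignored here. The *star number* $\sigma$ is the largest order of a star. We prove three results.

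- Given a bound $s\ge\sigma$, the problem with $m$ distinct capacities can be solved in $n^{O(s+m)}$ operations.
- Under the Exponential Time Hypothesis (ETH), the exponent must grow linearly in $s$, even for equal capacities.
- On a minor-closed class of networks, the problem with equal capacities is polynomially solvable if $\sigma$ is bounded and NP-hard otherwise.

Paths, cycles and serial supply chains with any number of levels have $\sigma\le2$. Networks with $k$ plants or $k$ customers have $\sigma\le k$. For our cost structure, the polynomial cases for these networks therefore have a common cause, although the specialized algorithms are much faster than ours. The star number is also bounded if an arbitrary supply network and an arbitrary distribution network meet in a bounded number of depots. The same holds for planar networks in which the plants lie on a bounded number of faces and the customers on a bounded number of other faces. In particular, neither planarity nor bounded treewidth is required.

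Our dynamic program is the send-and-split method of Erickson et al. [4], which in general runs over all subsets of the plants and customers. The new step shows that $n^{O(\sigma)}$ subsets suffice and that they can be listed in advance. We describe these subsets by Voronoi diagrams, which Marx and Pilipczuk [12] have used in a different way for planar location problems. We also use a counting argument of Kleitman and West [10].

Section 2 fixes the notation and embeds an optimal plan in a tree. In Section 3 we show that the parts of this tree are described by small Voronoi diagrams. The algorithm follows in Section 4 and the lower bounds in Section 5. Section 6 discusses the assumptions.

## 2 Preliminaries

A *network* consists of:

- $G=(V,E)$: a simple undirected graph with $V=\{1,\dots,n\}$;
- $P\subseteq V$: the plants;
- $D\subseteq V$: the customers.

A vertex may be both a plant and a customer. Each edge $vw$ gives two arcs, $(v,w)$ and $(w,v)$. The data and the variables are:

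- $d_j\ge 0$: the demand of customer $j$;
- $C_p$: the capacity of plant $p$, where the capacities take $m\ge1$ distinct values;
- $f_p$: the production cost of plant $p$, a concave function on $[0,C_p]$;
- $c_a$: the unit cost of arc $a$, a nonnegative integer, or $\infty$ if $a$ may not be used;
- $x_p\in[0,C_p]$: the production at $p$;
- $y_a\ge0$: the flow on $a$.

A *plan* $(x,y)$ uses only arcs of finite cost, and at every vertex production plus inflow equals demand plus outflow. Its cost is $\sum_p f_p(x_p)+\sum_a c_ay_a$, where $0\cdot\infty=0$. We write $x(I)=\sum_{p\in I}x_p$ and $d(J)=\sum_{j\in J}d_j$. An *operation* is an arithmetic operation, a comparison, or an evaluation of some $f_p$.

The following lemma gives the bounds on $\sigma$ quoted in the introduction.

**Lemma 1** *(i) If $k$ vertices meet every path of $G$ between a plant and a customer, then $\sigma\le k$.*

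*(ii) Suppose that $k\ge2$ new vertices, each called either a source or a sink, can be added to $G$ so that every plant is adjacent to a source, every customer is adjacent to a sink, and the resulting graph is planar. Then $\sigma\le 2k-2$.*

**Proof.** In case (i), every branch contains one of the $k$ vertices.

In case (ii), take a star of order $t\ge1$ and contract the hub and each branch. Every branch is adjacent to the hub, to a source and to a sink. This gives a simple bipartite planar graph with $t+k+1$ vertices and $3t$ edges. Euler's formula yields $3t\le2(t+k+1)-4$, that is, $t\le 2k-2$. □

For the algorithm we may make two assumptions. Neither increases $\sigma$.

(a) $G$ is connected and $n\ge2$. Components can be solved separately, and a single vertex is trivial.

(b) All demands are positive and $D\neq\emptyset$. A vertex with zero demand can be removed from $D$, and without customers nothing is produced.

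Our algorithm will return $\infty$ on infeasible instances, so in the analysis we also assume that a plan exists.

To break ties between routes we introduce *lengths*. Number the arcs $a=1,\dots,R$. Let $\hat c_a=c_a$ if $c_a$ is finite, and otherwise let $\hat c_a$ be one more than the sum of all finite arc costs. Put
$$\ell_a=2^{R+1}\hat c_a+2^a .$$
All lengths are finite and positive, and different sets of arcs have different total lengths. We denote by $\delta(v,w)$ the length of the shortest directed path from $v$ to $w$. This path is unique. Lengths only serve to generate candidate sets; plans are always priced with the true costs.

We call plant $p$ *fractional* if $0<x_p<C_p$. The *subplans* of a plan are the connected components of the graph on $V$ formed by the arcs with positive flow. Part (i) of the next lemma is the network form of the fractional production property of [5].

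**Lemma 2** *There is an optimal plan $(x,y)$ such that*

*(i) every subplan contains at most one fractional plant;*

*(ii) $y$ minimizes $\sum_a\ell_ay_a$ among all flows that carry the production $x$ to the customers, including flows that use arcs of infinite cost.*

**Proof.** The plans form a pointed polyhedron. Among its extreme points of minimum cost, choose $(x,y)$ to minimize $e(y)=\sum_a2^ay_a$. Every plan is a convex combination of extreme points plus a nonnegative circulation. Since the cost is concave and the arc costs are nonnegative, $(x,y)$ is optimal, and it minimizes $e$ among all optimal plans.

If a subplan contained two fractional plants, a small amount of production could be shifted between them in either direction, along a path of arcs with positive flow. This is impossible at an extreme point, which proves (i).

If (ii) fails, flow can be pushed around a cycle of negative signed length whose backward arcs carry positive flow. Because $\sum_a 2^a<2^{R+1}$, the signed $\hat c$-cost of this cycle is at most zero. The backward arcs have finite cost, so by the choice of $\hat c$ the forward arcs have finite cost as well. The push therefore gives a plan. It either lowers the cost, or keeps the cost and lowers $e$. Both contradict the choice of $(x,y)$. □

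We fix this plan until the end of Section 4. A *potential* is an integer function $\pi$ on $V$ with $\pi(w)-\pi(v)\le\ell_{(v,w)}$ for every arc $(v,w)$. The arc is *tight* if equality holds.

The tight arcs, viewed as undirected edges, form a forest. Indeed, on a cycle of tight arcs the forward arcs and the backward arcs would be two different sets of the same total length. This also excludes two opposite tight arcs.

**Lemma 3** *There are a potential $\pi$ and a tree $\tau$ of tight arcs such that*

*(i) $\tau$ contains all plants, all customers and all arcs with positive flow;*

*(ii) every vertex of $\tau$ lies on a directed path in $\tau$ from a plant to a customer. The path may consist of a single vertex.*

**Proof.** By Lemma 2(ii), the plan decomposes into shipments along shortest paths from plants to customers. The amounts shipped are optimal for the transportation problem with supplies $x_p$, demands $d_j$ and unit costs $\delta(p,j)$.

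Take a basic optimal solution $(\alpha,\beta)$ of the dual problem, normalized to be integral. It satisfies $\beta_j\le\alpha_p+\delta(p,j)$ for all $p$ and $j$. Call $(p,j)$ an *equality pair* if equality holds. The equality pairs form a connected spanning subgraph of the complete bipartite graph on disjoint copies of $P$ and $D$. By complementary slackness, they include all pairs with a positive shipment.

Define $\pi(v)=\min_{p\in P}\{\alpha_p+\delta(p,v)\}$. This is a potential. For an equality pair $(p,j)$ we have $\pi(j)=\alpha_p+\delta(p,j)$. If $v$ lies on the shortest path from $p$ to $j$, then
$$\pi(j)\le\pi(v)+\delta(v,j)\le\alpha_p+\delta(p,v)+\delta(v,j)=\pi(j).$$
Hence $\pi(v)=\alpha_p+\delta(p,v)$ along this path, and all its arcs are tight.

Let $\tau$ be the union of the shortest paths of all equality pairs. It is connected and consists of tight arcs, so it is a tree. Properties (i) and (ii) hold by construction. □

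**Example**

Let there be two depots $u$ and $u'$, and let every plant and every customer be adjacent to these two vertices only. Then $\sigma\le2$. A spanning tree can attach any subset of the customers to $u$ and the others to $u'$. So the shape of the network alone leaves exponentially many candidates for the customers of a subplan.

If, however, the arcs $(u,j)$ and $(u',j')$ are tight, then
$$\ell_{(u,j)}-\ell_{(u',j)}\le\pi(u')-\pi(u)\le\ell_{(u,j')}-\ell_{(u',j')}.$$
The customers that receive goods from $u$ are thus singled out by one threshold. The next section shows that a similar description exists in every network.

## 3 Voronoi diagrams

A *diagram* is a list of distinct vertices $s_1,\dots,s_q$, the *sites*, with integer weights $w_1,\dots,w_q$. The *owner* of a vertex $v$ is the site $s_i$ that minimizes $w_i+\delta(s_i,v)$, with ties going to the earliest site in the list. The vertices owned by a site form its *cell*. A *reverse diagram* is defined in the same way, with $\delta(v,s_i)$ in place of $\delta(s_i,v)$.

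We use two elementary properties.

(V1) If a site owns $v$, it owns the whole shortest path from itself to $v$. For another site that wins at a vertex of this path would also win at $v$. In particular, a nonempty cell is connected and contains its site.

(V2) If a site is deleted, all vertices outside its cell keep their owners.

**Lemma 4** *The partitions of $V$ that arise from diagrams with at most $k$ sites can be listed in $n^{O(k)}$ operations. The same holds for reverse diagrams.*

**Proof.** By (V2) we may assume that all $q\le k$ cells are nonempty. For a fixed list of sites, integer weights produce the given cells if and only if
$$w_i+\delta(s_i,v)\le w_j+\delta(s_j,v)-\varepsilon_{ij}$$
for all $i\ne j$ and all $v$ in the cell of $s_i$. Here $\varepsilon_{ij}=1$ if $j<i$, and $\varepsilon_{ij}=0$ otherwise.

Together with $w_1=0$, these difference constraints define a nonempty polytope. An extreme point of it is integral, so it produces the same cells. It is determined by $q-1$ equations, each specified by a triple $(i,j,v)$. It therefore suffices to try all lists of sites and all choices of $q-1$ triples. □

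The next lemma is proved by the "dead leaves" argument of Kleitman and West [10]. We include the proof for completeness.

**Lemma 5** *Let $H$ be a connected simple graph with at least two vertices, in which every spanning tree has at most $\lambda$ leaves. Then at most $4\lambda$ vertices of $H$ have degree three or more.*

**Proof.** Grow a rooted spanning tree from a single vertex, and call its childless vertices *ends*. In each step, take an end with the largest number of neighbours outside the tree, and add all these neighbours as its children. At all times, only ends have neighbours outside the tree.

Call a step *large* if it adds $b\ge2$ vertices. Such a step increases the number of ends by $b-1\ge b/2$, and the other steps leave this number unchanged. Hence there are at most $\lambda-1$ large steps, and together they add at most $2(\lambda-1)$ vertices.

Now let $z$ be a vertex of degree at least three that is added in a step which is not large. There are two cases.

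(1) After the step, $z$ has at least two neighbours outside the tree. Then the next step is large, so this happens at most $\lambda-1$ times.

(2) Otherwise $z$ has a neighbour $z'$ in the tree other than its parent. Before the step, $z'$ was an end whose only outside neighbour was $z$. So $z'$ is a leaf of the final tree, and different vertices $z$ give different vertices $z'$. This happens at most $\lambda$ times.

Including the root, we have counted at most $4\lambda-2$ vertices. □

We now come to the property on which the algorithm is based.

**Lemma 6** *Delete $r-1$ arcs from $\tau$, and let $\tau_1,\dots,\tau_r$ be the resulting subtrees. There is a diagram with at most $5\sigma+12r$ sites in which no cell contains customers of two different subtrees. There is also a reverse diagram with at most $5\sigma+12r$ sites in which no cell contains plants of two different subtrees.*

**Proof.** Reversing all arcs, negating $\pi$ and interchanging plants and customers preserves $\sigma$ and the properties of $\tau$ that we use. It is therefore enough to prove the first statement. For $r=1$ one site suffices, so let $r\ge2$.

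*Step 1: a diagram with many sites.* Give each subtree an integer *height*, such that every deleted arc leads from a subtree to one that is exactly one unit higher. This is possible because $\tau$ is a tree. As sites we take all plants and the heads of the deleted arcs. Site $z$ gets weight $\pi(z)$, and the sites are listed by nonincreasing height of their subtrees.

We claim that every vertex $v$ of $\tau_i$ is owned by a site in $\tau_i$. Every site $z$ satisfies $\pi(z)+\delta(z,v)\ge\pi(v)$, with equality if and only if there is a directed path of tight arcs from $z$ to $v$. Since the tight arcs form a forest, such a path lies in $\tau$.

By Lemma 3(ii), some plant has a directed path to $v$ in $\tau$. The head of the last deleted arc on this path, or the plant itself if there is no such arc, is a site in $\tau_i$ that attains equality. A site outside $\tau_i$ that attains equality reaches $v$ through at least one deleted arc, and traverses all such arcs forwards. Its subtree is therefore lower than $\tau_i$, and it loses the tie. This proves the claim.

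Let *region* $i$ be the union of the cells of the sites in $\tau_i$. The regions partition $V$. Region $i$ contains $\tau_i$, and by (V1) each of its nonempty cells is connected and meets $\tau_i$. Hence every region is connected. The customers in region $i$ are exactly those of $\tau_i$.

*Step 2: deleting interior sites.* First delete all sites with empty cells. Next, suppose that the cell of a site $z$ is not adjacent to any other region. We show that deleting $z$ leaves the regions unchanged.

Let $v$ be in the old cell of $z$, and let $z'$ be its new owner. By (V1) and (V2), the shortest path from $z'$ to $v$ lies in the union of the old cells of $z'$ and $z$. It starts in the first of these cells and ends in the second, so the two cells are adjacent. Thus $z'$ and $z$ belong to the same region.

Repeat such deletions as long as possible. The remaining cells only grow, so they stay nonempty. In the end the regions are as before, and every cell is adjacent to a region other than its own.

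*Step 3: counting the cells with customers.* Mark every cell that contains a customer. In each region without customers, mark one arbitrary cell. Let $N$ be the number of marked cells, so that $N\ge r\ge2$. At most $r-1$ sites are not plants, and at most $r$ marked cells have no customer. Hence all but at most $2r$ marked cells contain both a plant and a customer.

Repeatedly merge an unmarked cell into an adjacent marked set of the same region. As the regions are connected, this partitions $V$ into $N$ connected sets. Let $H$ be the simple graph obtained by contracting these sets. Then $H$ is connected, every region induces a connected subgraph of $H$, and every vertex of $H$ has a neighbour in another region.

Every spanning tree of $H$ has at most $\lambda=\sigma+2r$ leaves. For $N=2$ this is clear. For $N\ge3$, the inner vertices of the tree correspond to a nonempty connected set in $G$. This set is the hub of a star whose branches are all but at most $2r$ of the leaves.

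Choose a spanning tree of each region in $H$, and join these trees by $r-1$ edges to a spanning tree of $H$. A vertex of degree at most one in the tree of its region is a leaf of the joined tree or an endpoint of a joining edge. There are at most $\lambda+2(r-1)$ such vertices. Every other vertex has two neighbours in its own region and one in another region. By Lemma 5 there are at most $4\lambda$ of these. Consequently
$$N\le5\lambda+2r=5\sigma+12r .$$

*Step 4: deleting sites without customers.* Return to the diagram at the end of Step 2, and delete all sites whose cells contain no customer. The regions may change, but by (V2) every customer keeps its owner. At most $N$ sites remain, and customers with the same owner lie in the same subtree. □

The order of the deletions matters. Cells without customers may be needed to keep the regions connected, so they are removed only after the counting has been done.

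## 4 Global algorithm

Let an integer $s\ge\sigma$ be given. The algorithm does not know the plan $(x,y)$ or the tree $\tau$. It has two phases.

**Phase 1:** List candidate sets of plants, candidate sets of customers and candidate quantities.

**Phase 2:** Assemble a plan by dynamic programming, using only these candidates.

### 4.1 Candidates

Put $k=17s+24$. Let $\mathcal D_0$ consist of

- the sets $D\cap U$, where $U$ is a union of cells of a diagram with at most $k$ sites;
- the *initial segments* $D\cap\{1,\dots,i\}$ for $0\le i\le n$.

Let $\mathcal D$ consist of the sets that can be formed from at most four members of $\mathcal D_0$ by unions, intersections and differences. Define the families $\mathcal P_0$ and $\mathcal P$ of sets of plants in the same way, using reverse diagrams.

Let $Q$ be the set of numbers $\sum_{p\in I}C_p$ with $I\subseteq P$. Such a number depends only on how many plants of each capacity are in $I$, so $|Q|\le(n+1)^m$. The candidate quantities are
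$$\Phi=\{\pm(q-d(J)) : q\in Q,\ J\in\mathcal D\}.$$
By Lemma 4, we can list $\mathcal P$, $\mathcal D$ and $\Phi$ in $n^{O(s+m)}$ operations.

### 4.2 Recursion

Let $\gamma(v,w)\in[0,\infty]$ be the minimum $c$-cost of a directed path from $v$ to $w$. The cost of moving a surplus $\varphi$ from $w$ to $v$ is
$$g(w,v,\varphi)=\begin{cases}\varphi\,\gamma(w,v)&\text{if }\varphi\ge0,\\ -\varphi\,\gamma(v,w)&\text{if }\varphi<0.\end{cases}$$

A *state* is a tuple $(v,I,J,\varphi)$ with $v\in V$, $I\in\mathcal P$, $J\in\mathcal D$, $|I|+|J|\ge1$ and $\varphi\in\Phi$. It stands for a partial plan in which the plants in $I$ produce, the customers in $J$ are served, and a surplus $\varphi$ is left at $v$. A negative surplus is an amount that still has to be delivered to $v$.

For $|I|+|J|=1$ we set
$$F(v,\{p\},\emptyset,\varphi)=f_p(\varphi)+g(p,v,\varphi)\qquad(0\le\varphi\le C_p),$$
$$F(v,\emptyset,\{j\},-d_j)=g(j,v,-d_j),$$
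and $F=\infty$ in all other cases. The remaining states are treated in order of increasing $|I|+|J|$ by
$$F(v,I,J,\varphi)=\min\{F(w,I_1,J_1,\varphi_1)+F(w,I_2,J_2,\varphi_2)+g(w,v,\varphi)\}.\tag{1}$$
The minimum is over all pairs of states at a common vertex $w$ such that $I_1,I_2$ partition $I$, $J_1,J_2$ partition $J$, and $\varphi_1+\varphi_2=\varphi$. An empty minimum is $\infty$.

The triangle inequality for $\gamma$ gives, for all states and all vertices $w$,
$$F(v,I,J,\varphi)\le F(w,I,J,\varphi)+g(w,v,\varphi).\tag{2}$$
In particular, $F(v,P,D,0)$ does not depend on $v$. The algorithm returns this value, which we denote by $F^*$.

If $F^*$ is finite, tracing back (1) assigns one production level to each plant and serves each customer once. The flows found on the way can be added up, because arcs are uncapacitated and have linear costs. This gives a plan of cost $F^*$. It remains to show that $F^*$ is at most the cost of $(x,y)$.

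### 4.3 Optimality

Root $\tau$ at any vertex $\rho$, and let $\tau(v)$ be the subtree formed by $v$ and its descendants. The *core* $K$ is the set of vertices $v$ for which $\tau(v)$ contains both a plant and a customer. It is a subtree containing $\rho$. The *anchor* of a vertex of $\tau$ is the first core vertex on its path to $\rho$. For $K'\subseteq K$, let $P(K')$ and $D(K')$ be the plants and the customers anchored in $K'$.

A component of $\tau-K$ has no plants or no customers. Since $y$ is zero outside $\tau$, this has the following consequence.

**Anchor property**
*Outside the core, $y$ is the sum of shipments along $\tau$ of $x_p$ units from each plant $p$ to its anchor, and of $d_j$ units to each customer $j$ from its anchor. In particular, every customer and every plant with $x_p>0$ is in the same subplan as its anchor.*

**Lemma 7** *For every subtree $K'$ of $K$ we have $P(K')\in\mathcal P_0$ and $D(K')\in\mathcal D_0$. Moreover, $D\cap Z\in\mathcal D_0$ for every subplan $Z$.*

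**Proof.** We first show that at most $\sigma+1$ arcs of $K$ have exactly one endpoint in $K'$. This is clear if $K=\{\rho\}$. Otherwise, consider the core vertices $v$ that have no child in the core. Their subtrees $\tau(v)$ are the branches of a star whose hub is the rest of $\tau$. Hence there are at most $\sigma$ of them.

At most one arc joins $K'$ to a vertex above it. The other core arcs with one endpoint in $K'$ lead to disjoint subtrees, each containing one of these vertices $v$. This gives the bound.

Deleting these arcs splits $\tau$ into $r\le\sigma+2$ subtrees, one of which consists of the vertices anchored in $K'$. Since $5\sigma+12r\le k$, Lemma 6 proves the first statement.

By the anchor property, $D\cap Z=D(Z\cap K)$. The set $Z\cap K$ is empty or a subtree of $K$, which proves the second statement. □

For a core vertex $v$ we form a list of *items*, each of which is a pair consisting of a set of plants and a set of customers. The items are, in this order:

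1. the pairs $(P\cap\tau(w),D\cap\tau(w))$ for the children $w$ of $v$ in the core;
2. the pairs $(\{p\},\emptyset)$ for the plants anchored at $v$, by increasing number;
3. the pairs $(\emptyset,\{j\})$ for the customers anchored at $v$, by increasing number.

A *prefix* is the componentwise union of a nonempty initial part of this list. The last prefix is $(P\cap\tau(v),D\cap\tau(v))$. We call a pair $(I,J)$ *admissible* if $I\in\mathcal P$, $J\in\mathcal D$ and $x(I)-d(J)\in\Phi$.

**Lemma 8** *All items and all prefixes are admissible.*

**Proof.** Let $(I,J)$ be a prefix at $v$. Let $K'$ consist of $v$ and the core vertices in those subtrees $\tau(w)$ that have been included in the prefix. Then $K'$ is a subtree of $K$, and
$$J=D(K')\setminus\bigl(D(\{v\})\setminus S\bigr)$$
for some initial segment $S$. By Lemma 7, $J$ is formed from three members of $\mathcal D_0$. In the same way, $I$ is formed from three members of $\mathcal P_0$.

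Let $Z$ be the subplan that contains $v$, and let $Z'$ be any other subplan. The customers and the producing plants of $Z'$ are anchored in $Z'\cap K$. This set is empty or is a subtree of $K$ that avoids $v$. It therefore lies inside one subtree $\tau(w)$, for a child $w$ of $v$, or outside $\tau(v)$. Hence these customers and plants all belong to the prefix, or none of them does. As production equals demand in $Z'$, they contribute zero to $x(I)-d(J)$.

Production equals demand in $Z$ as well. It follows that
$$x(I)-d(J)=x(I\cap Z)-d(J\cap Z)=d\bigl((D\cap Z)\setminus J\bigr)-x\bigl((P\cap Z)\setminus I\bigr).$$
By Lemma 2(i), one of the sets $I\cap Z$ and $(P\cap Z)\setminus I$ has no fractional plant, so its total production is in $Q$. By Lemma 7, both $J\cap Z$ and $(D\cap Z)\setminus J$ are formed from four members of $\mathcal D_0$. Thus $x(I)-d(J)\in\Phi$, and the prefix is admissible.

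An item of the first kind is the last prefix at $w$. For the other items, note that a singleton is a difference of two initial segments. Clearly $-d_j$, $0$ and $C_p$ belong to $\Phi$. Finally, if $p$ is fractional and lies in subplan $Z''$, then $x_p=d(D\cap Z'')-q$ for some $q\in Q$. By Lemma 7 this number is in $\Phi$. □

**Theorem 1** *Consider a network with concave production costs, $m$ distinct production capacities, and uncapacitated arcs with nonnegative linear costs. Given $s\ge\sigma$, the algorithm finds an optimal plan, or establishes that no plan exists, in $n^{O(s+m)}$ operations.*

**Proof.** For $v\in K$ put $I_v=P\cap\tau(v)$, $J_v=D\cap\tau(v)$ and $\varphi_v=x(I_v)-d(J_v)$. Let $B(v)$ be the cost that $(x,y)$ incurs at the plants and on the arcs of $\tau(v)$. We prove by induction from the bottom of the core that
$$F(v,I_v,J_v,\varphi_v)\le B(v).\tag{3}$$

By Lemma 8, every item or prefix $(I,J)$ at $v$ defines a state $(v,I,J,x(I)-d(J))$. Consider the values of the states of the items.

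(a) Let $w$ be a child of $v$ in the core. The arc of $\tau$ between $w$ and $v$ moves the surplus $\varphi_w$ from $w$ to $v$, so the plan pays at least $g(w,v,\varphi_w)$ on it. By (2) and the induction hypothesis, the value of this item is at most $B(w)$ plus the cost incurred on that arc.

(b) By the anchor property, the values of the other items add up to at most the production cost of the plants anchored at $v$, plus the cost of the flow on the non-core arcs that hang from $v$.

Hence the values of all items add up to at most $B(v)$. Now apply (1) with $w=v$ to add the items one at a time. All intermediate pairs are prefixes, and $g(v,v,\varphi)=0$. This proves (3).

For $v=\rho$, inequality (3) says that $F^*$ is at most the optimal cost. By Section 4.2, equality holds and an optimal plan can be traced back. If no plan exists, then $F^*=\infty$.

Phase 1 takes $n^{O(s+m)}$ operations. There are $n^{O(s+m)}$ states, and each is evaluated by inspecting pairs of states. □

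## 5 Lower bounds

We now show that large stars make the problem hard. Hardness on stars is known [2]. The construction below also bounds the exponent, by the standard device of listing the partial solutions of groups of variables.

In the Subset Sum problem we are given positive integers $a_1,\dots,a_M$ with sum $A$, and a target $W$ with $0\le W\le A$. We must decide whether some subset has sum $W$. Divide the numbers into $t$ groups of nearly equal size, where $2\le t\le M$.

We build a tree with a centre $v_0$ and one path, or *leg*, for each group. Every vertex is a customer and a plant of capacity $A$. Arcs directed away from the centre cost $0$, and the opposite arcs cost $\infty$. The centre has demand $A-W$ and produces for free.

Let $0=b_0<b_1<\dots<b_q$ be the distinct subset sums of a group. Its leg is a path $v_0,v_1,\dots,v_q$. For $i\ge1$, vertex $v_i$ has demand $b_i-b_{i-1}$, set-up cost $b_q-b_{i-1}$ and no other production cost.

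**Example**

Table 1 shows the leg of the group $\{2,5\}$. It can draw $0$, $2$, $5$ or $7$ units from the centre and make the rest itself, at cost $7$, $5$, $2$ or $0$.

Table 1: The leg of the group $\{2,5\}$

| vertex | $v_1$ | $v_2$ | $v_3$ |
|---|---|---|---|
| $b_i$ | 2 | 5 | 7 |
| demand | 2 | 3 | 2 |
| set-up cost | 7 | 5 | 2 |

**Lemma 9** *This instance has $\sigma\le t$ and $n\le1+t\,2^{\lceil M/t\rceil}$. Its optimal cost is $A-W'$, where $W'$ is the largest subset sum not exceeding $W$.*

**Proof.** A connected set in a tree with $t$ leaves has at most $t$ neighbours, so $\sigma\le t$. The bound on $n$ is immediate.

Take any plan. On a leg, let $v_{i+1}$ be the first producing vertex after the centre, and put $i=q$ if there is none. The leg draws at least $b_i$ units from the centre and pays at least $b_q-b_i$. The centre can supply at most $W$ units to the legs. The numbers $b_i$ of the legs therefore add up to a subset sum of at most $W$, and the plan costs at least $A-W'$.

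Conversely, write $W'$ as a sum of one number $b_i$ from each group. Send $b_i$ units into the corresponding leg and, if $i<q$, produce $b_q-b_i$ units at $v_{i+1}$. The centre produces $A-W+W'\le A$ units. This plan costs $A-W'$. □

ETH is the hypothesis that, for some $\eta>0$, 3-SAT with $\nu$ variables cannot be solved in $O(2^{\eta\nu})$ time. By the sparsification lemma of Impagliazzo et al. [8], the same then holds, for a smaller $\eta$, when $\nu$ counts variables and clauses. The textbook reduction from 3-SAT to Subset Sum produces $O(\nu)$ numbers. Hence ETH implies that, for some $\eta>0$, Subset Sum cannot be solved in time $2^{\eta M}$ times a polynomial in the input length.

**Theorem 2** *Assume ETH. For no function $h$ can the instances with $\sigma\le s$ be solved in time $h(s)\,n^{o(s)}$ times a fixed polynomial in the input length. This holds even if $s$ is given, the network is a tree, all capacities are equal and the only production costs are set-up costs.*

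**Proof.** Suppose that such an algorithm exists, and let $\eta>0$. Fix $t$ so large that the total exponent of $n$ in the running time, and in the time needed to build the instance of Lemma 9, is at most $\eta t$. For this fixed $t$ we have $n=O(2^{M/t})$. Applying the algorithm with $s=t$ solves Subset Sum in time $O(2^{\eta M})$ times a polynomial. As $\eta$ was arbitrary, this contradicts ETH. □

A class of networks is *minor-closed* if it is closed under deleting vertices, deleting edges and contracting edges. A contracted vertex is a plant if one of the two endpoints was a plant, and likewise for customers. The problem on a class consists of all instances, with arbitrary data, whose network belongs to the class.

**Theorem 3** *Let $\mathcal N$ be a minor-closed class of networks. Consider the problem with equal production capacities, concave production costs, and uncapacitated arcs with nonnegative linear costs. If the star number is bounded on $\mathcal N$, the problem can be solved on $\mathcal N$ in a polynomial number of operations. Otherwise it is NP-hard on $\mathcal N$, even if the only production costs are set-up costs.*

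**Proof.** The first statement is Theorem 1 with $m=1$.

Suppose that the star number is unbounded. For any $M$, take a network in $\mathcal N$ with a star of order $M+1$. Delete the vertices outside the star, contract the hub and each branch, and delete the edges between branches. Then contract one branch into the hub. The result is the graph $K_{1,M}$ in which every vertex is both a plant and a customer, so this network belongs to $\mathcal N$.

It is exactly the network of Lemma 9 for $t=M$. In that case the construction is a polynomial reduction from Subset Sum, which is NP-hard [9]. □

## 6 Concluding remarks

For concave production costs and linear uncapacitated arcs, one parameter determines the minor-closed classes of networks on which constant capacities give a polynomial algorithm, unless P = NP. Under ETH it also determines the worst-case exponent, up to a constant factor. We have not tried to make this factor small, and on a path our algorithm does not compete with that of Van Hoesel and Wagelmans [17].

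Neither the restriction on the capacities nor the linearity of the arc costs can be dropped. With arbitrary capacities the problem is NP-hard on a path [6], where $\sigma\le2$. With set-up costs on the arcs, a single plant suffices to express the Steiner tree problem [9], although $\sigma\le1$. Van Hoesel and Wagelmans used linear holding costs to gain a factor $T$. On networks of bounded star number, linearity makes the difference between polynomial solvability and NP-hardness.

Concavity was used only in Lemma 2, and it can be relaxed. Suppose that the domain of each $f_p$ is a finite union of closed intervals on which $f_p$ is concave, and that all endpoints come from a common set of $m$ nonnegative numbers. Apply Lemma 2 after restricting every plant to the interval used by an optimal plan, and let $Q$ consist of the sums of at most $n$ endpoints. In the initial states, let $\varphi$ range over the domain of $f_p$. The rest of the proof of Theorem 1 is unchanged. This covers a common minimum order quantity and other piecewise concave production costs with common breakpoints.

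Two questions remain. The first is the best constant in the exponent, in particular for networks with $\sigma\le2$. The second concerns linear programming formulations. Our candidate sets depend on the arc costs, so the recursion does not give a single formulation for all objective functions. We do not know whether bounded star number implies that one of polynomial size exists.
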